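# Split hierarchical variational inequality problems and fixed point problems: nearest solutions and a criterion for uniform rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider common solutions of a fixed point problem and a split hierarchical Minty variational inequality problem in Hilbert spaces. We assume that a common solution exists, that the operators are monotone, and that the mappings are quasi-nonexpansive and demiclosed. We give an explicit algorithm for which a specified subsequence converges strongly to the solution nearest to a given point. If a strict upper bound for the distance to the solution set is supplied, the iterates are bounded and all their weak cluster points are solutions. The whole sequence converges strongly if each of the two underlying fixed point sets has an interior point or satisfies a Hölder error bound.

We then ask when deterministic methods can reduce the residuals and the Minty gap at a rate that is uniform over nonexpansive mappings. Here the space is infinite-dimensional, and the operators are monotone, continuous and bounded on bounded sets. For one inequality and one additional fixed point constraint, such a rate exists on all balls and for all constant shifts of the operator if and only if the operator is 3-cyclically monotone. For two inequalities, it fails for suitable shifts of any two operators.

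**MSC:** 49J40; 47J20; 47H05; 47J25

**Keywords:** split hierarchical variational inequality problems; fixed point problems; strong convergence; cyclic monotonicity; rates of convergence

## 1 Introduction

The *split feasibility problem* of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Censor and Segal [2] replaced the two sets by fixed point sets, and Censor *et al.* [3] replaced them by solution sets of variational inequalities. Ansari *et al.* [4] combined these models by posing each variational inequality over a fixed point set.

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $f,T,K:H_1\to H_1$ and $h,S:H_2\to H_2$. The *split hierarchical Minty variational inequality problem* (SHMVIP) is to find $x^*\in\operatorname{Fix}(T)$ with $Ax^*\in\operatorname{Fix}(S)$ such that

$$\langle f(x),x-x^*\rangle\ge0\quad\text{for all }x\in\operatorname{Fix}(T),\tag{1}$$

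$$\langle h(y),y-Ax^*\rangle\ge0\quad\text{for all }y\in\operatorname{Fix}(S).\tag{2}$$

Its solution set is denoted by $\Gamma$. To find a point of $\operatorname{Fix}(K)\cap\Gamma$, Ansari, Rehan and Wen [5] proposed the iteration

$$z_n=x_n-\gamma A^*\bigl(I-S(I-\beta_nh)\bigr)Ax_n,\qquad x_{n+1}=\lambda_nx_n+(1-\lambda_n)KT(I-\alpha_nf)z_n.\tag{3}$$

Their Theorem 3.1 asserts weak convergence when $f,h$ are monotone and continuous, $K$ is nonexpansive, $T$ is a nonexpansive cutter and $S$ is a strongly nonexpansive cutter. It requires $\sum\alpha_n<\infty$, $\beta_n\to0$ and $\alpha_n=o(\beta_n^2)$. It also requires the following of the iterates:

- $\{f(z_n)\}$ and $\{h(Ax_n)\}$ are bounded;
- $\|x_{n+1}-x_n\|=o(\alpha_n)$;
- $\langle h(Ax_n),S(I-\beta_nh)Ax_n-Az\rangle\ge0$ for all $z\in\Gamma$ and all large $n$.

These conditions cannot in general be checked in advance. Moreover, Example 3.1 below shows that they do not imply the asserted conclusion. A viscosity method for a related bilevel split problem is studied in [6].

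More is known about a single hierarchical inequality. Strong convergence is available for strongly monotone Lipschitz operators; see [7]. For merely monotone operators, Lampariello *et al.* [8], Samadi and Yousefian [9] and Cortild *et al.* [10] analyzed regularized methods with averaging on bounded domains. Recently, Boţ *et al.* [11] obtained fast residual estimates and weak convergence of averages for Lipschitz data with set-valued terms, under a summability condition of Attouch–Czarnecki type [12]. On the negative side, Zhang *et al.* [13] showed that zero-respecting methods cannot guarantee two-sided accuracy in the outer value of a convex bilevel problem. One-sided gap estimates, such as those of [9, 10], remain possible.

In this paper, we prove two results.

The first, Theorem 3.1, assumes only solvability, monotonicity of $f,h$, and quasi-nonexpansiveness and demiclosedness of $T,S,K$. A new algorithm then approximates the nearest point of $\operatorname{Fix}(K)\cap\Gamma$ in norm along a specified subsequence. No continuity, error bound, summability condition or condition on the iterates is needed. The whole sequence converges strongly under any of three conditions on the data. One of them is that $\operatorname{Fix}(T)$ and $\operatorname{Fix}(S)$ have interior points, which covers problems where the condition of [11] fails (Example 3.2).

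The second, Theorem 3.2, shows that the one-sided rates known for a single inequality do not carry over to the problem of [5]. It concerns deterministic methods in infinite dimensions, nonexpansive mappings, and continuous monotone operators that are bounded on bounded sets. With one inequality and the mapping $K$, a uniform rate exists on all balls and for all constant shifts of $f$ exactly when $f$ is 3-cyclically monotone. With two inequalities, some shifts always destroy the uniform rate.

Several tools are borrowed. Duplication of variables goes back to Pierra [14]. Inner feasibility loops with averaging were used by Bello Cruz and Iusem [15]. Lemma 2.1 is a quantitative form of the overrelaxed cutter method [16, 17]. The revision rule of Algorithm 3.2 is in the spirit of limiting recursion [18]. Lemma 2.4 adapts the resisting oracle of Nemirovski and Yudin [19], with local smoothing as in [20].

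## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection onto $C$, and $B_R$ for the closed ball with center $0$ and radius $R$.

**Definition 2.1** An operator $U:H\to H$ is said to be:

(a) *quasi-nonexpansive* if $\operatorname{Fix}(U)\ne\emptyset$ and $\|Uy-c\|\le\|y-c\|$ for all $y\in H$ and $c\in\operatorname{Fix}(U)$;

(b) *demiclosed* if $y_k\rightharpoonup y$ and $y_k-Uy_k\to0$ imply $Uy=y$;

(c) *monotone* if $\langle Ux-Uy,x-y\rangle\ge0$ for all $x,y\in H$;

(d) *3-cyclically monotone* if $\langle Ua,b-a\rangle+\langle Ub,c-b\rangle+\langle Uc,a-c\rangle\le0$ for all $a,b,c\in H$.

We use the following standard facts [21]. If $U$ is quasi-nonexpansive, then $\operatorname{Fix}(U)$ is closed and convex, and

$$\langle y-Uy,y-c\rangle\ge\tfrac12\|y-Uy\|^2\quad\text{for all }y\in H,\ c\in\operatorname{Fix}(U).\tag{4}$$

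If $U$ is nonexpansive, then it is demiclosed, and $B=I-U$ satisfies

$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2\quad\text{for all }x,y\in H.\tag{5}$$

**Definition 2.2** Let $U$ be quasi-nonexpansive, $N\ge1$ an integer and $y\in H$. Put $w_0=y$. For $0\le l<N^4$, put $t_l=\frac12\|w_l-Uw_l\|$ and

$$w_{l+1}=w_l-(t_l+N^{-3})\frac{w_l-Uw_l}{\|w_l-Uw_l\|},$$

with $w_{l+1}=w_l$ if $t_l=0$. We denote by $Q_N^Uy$ the first point $w_l$, $l<N^4$, for which $t_l$ is smallest.

**Lemma 2.1** *Let $U$ be quasi-nonexpansive, $c\in\operatorname{Fix}(U)$ and $q=Q_N^Uy$. Then:*

(a) $\|q-c\|^2\le\|y-c\|^2+N^{-2}$;

(b) $\|q-Uq\|\le2(\|y-c\|+1)N^{-2}$;

(c) *if $c+B_\delta\subset\operatorname{Fix}(U)$, $N^3\delta\ge1$ and $N\delta>\|y-c\|^2$, then $q\in\operatorname{Fix}(U)$.*

*Proof* Put $\sigma=N^{-3}$. If $t_l>0$, let $a_l$ be the unit vector in the direction of $w_l-Uw_l$. By (4), $\langle a_l,w_l-c\rangle\ge t_l$, so

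$$\|w_{l+1}-c\|^2\le\|w_l-c\|^2-t_l^2+\sigma^2.$$

This also holds if $t_l=0$. Summing and using $N^4\sigma^2=N^{-2}$ gives (a) and (b).

For (c), suppose that every $t_l$ is positive. Applying (4) at $c+\delta a_l$ gives $\langle a_l,w_l-c\rangle\ge t_l+\delta$. Since $\sigma\le\delta$,

$$\|w_{l+1}-c\|^2\le\|w_l-c\|^2-(t_l+\sigma)(t_l+2\delta-\sigma)\le\|w_l-c\|^2-\sigma\delta.$$

After $N^4$ steps we obtain $0\le\|y-c\|^2-N\delta$, a contradiction. □

**Lemma 2.2** *Let $U$ be demiclosed, and let $q,v\in H$ satisfy $\langle v,c-q\rangle\le0$ for all $c\in\operatorname{Fix}(U)$. For every $\theta>0$ there is $\lambda>0$ such that*

$$\langle v,y-q\rangle\le\theta(1+\|y-q\|^2)+\lambda\|y-Uy\|^2\quad\text{for all }y\in H.$$

*Proof* Otherwise, for each $k\ge1$, some $y_k$ violates the inequality with $\lambda=k$. Then $\|y_k-q\|\le\|v\|/\theta$, and hence $y_k-Uy_k\to0$. A weak cluster point $c$ of $\{y_k\}$ lies in $\operatorname{Fix}(U)$ and satisfies $\langle v,c-q\rangle\ge\theta$, which is impossible. □

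We need two theorems of Rockafellar. A monotone operator is locally bounded at every interior point of its domain [22]. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [23].

**Lemma 2.3** *Let $f:H\to H$ be monotone and $C\subset H$ closed and convex. Let $q\in C$ satisfy $\langle f(c),c-q\rangle\ge0$ for all $c\in C$. Then there is $v\in H$ such that*

$$\langle f(y)-v,y-q\rangle\ge0\quad(y\in H),\qquad\langle v,c-q\rangle\ge0\quad(c\in C).$$

*If $f(q)=0$, one may take $v=0$.*

*Proof* Let $F$ be a maximal monotone extension of $f$, and let $N_C$ be the normal cone operator of $C$. Then $F+N_C$ is maximal monotone. Take $c\in C$, $a\in F(c)$ and $b\in N_C(c)$, and put $c'=(c+q)/2$. Monotonicity gives

$$\langle a+b,c-q\rangle\ge\langle a,c-q\rangle\ge\langle f(c'),c-q\rangle=2\langle f(c'),c'-q\rangle\ge0.$$

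By maximality, $0\in F(q)+N_C(q)$. Any $v\in F(q)\cap(-N_C(q))$ has the required properties. The last assertion is immediate. □

The next lemma shows that finitely many evaluations may reveal nothing about the shape of a fixed point set.

**Lemma 2.4** *Let $H$ be infinite-dimensional, $V\subset H$ a finite-dimensional subspace, and $\varepsilon>0$. Consider a deterministic rule that evaluates an unknown mapping $T:H\to H$ at no more than $N$ adaptively chosen points and then returns a point. There are $x\in H$ and $s\in B_\varepsilon$ with the following property. For every nonempty closed convex $C\subset V$, there is a firmly nonexpansive $T$ with $\operatorname{Fix}(T)=C+s$ on which the rule returns $x$.*

*Proof* We may assume that exactly $N\ge1$ points are queried. Put $\lambda=\varepsilon/(3N^{3/2})$ and $\sigma_i=3\lambda(N+1-i)$. When the $i$th point $y_i$ is queried, choose a unit vector $e_i$ orthogonal to $V$, to $y_1,\dots,y_i$ and to $e_1,\dots,e_{i-1}$. Answer with $\operatorname{prox}_{\lambda\varphi_i}(y_i)$, where

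$$\varphi_i(y)=\max_{l\le i}\bigl(\langle e_l,y\rangle+\sigma_l\bigr).$$

Let $x$ be the returned point, and put $s=-\sum_i\sigma_ie_i$. Then $\|s\|\le\varepsilon$.

Given $C$, choose $\theta\in(0,1]$ such that $\theta(\operatorname{dist}(y_i,C+s)+\lambda)\le\lambda$ for all $i$. Define

$$\varphi=\max\{\varphi_N,\ \theta\operatorname{dist}(\cdot,C+s)\},\qquad T=\operatorname{prox}_{\lambda\varphi}.$$

The convex function $\varphi$ vanishes on $C+s$ and is positive elsewhere. Hence $T$ is firmly nonexpansive and $\operatorname{Fix}(T)=C+s$.

On the ball $y_i+B_\lambda$ we have $\varphi_i\ge\sigma_i-\lambda\ge2\lambda$. On the same ball, the affine terms with $l>i$ are at most $\sigma_i-2\lambda$, and the distance term is at most $\lambda$. So $\varphi=\varphi_i$ there. Both functions are 1-Lipschitz, so both proximal points of $y_i$ lie in this ball, and they therefore coincide. Thus $T$ reproduces all the answers. □

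## 3 Algorithms and convergence results

We treat all the constraints in the same way. For $r=1,\dots,m$, let $Y_r$ be a real Hilbert space, $A_r:H\to Y_r$ bounded and linear, $f_r:Y_r\to Y_r$ monotone, and $T_r:Y_r\to Y_r$ quasi-nonexpansive and demiclosed. Put $C_r=\operatorname{Fix}(T_r)$ and

$$\Theta=\{x\in H:\ A_rx\in C_r\text{ and }\langle f_r(c),c-A_rx\rangle\ge0\text{ for all }c\in C_r\text{ and all }r\}.$$

This set is closed and convex, and we assume that it is nonempty. We obtain $\Theta=\operatorname{Fix}(K)\cap\Gamma$ by taking $H=H_1$, $m=3$ and

$$(A_r,T_r,f_r)=(I,T,f),\quad(A,S,h),\quad(I,K,0).\tag{6}$$

Fix $u\in H$, and put $p=P_\Theta u$ and $d=\|p-u\|$. For an integer $j\ge1$, called the *level*, define $G_j$ on $H\times Y_1\times\dots\times Y_m$ by

$$G_j(\xi,y^1,\dots,y^m)=\Bigl(\frac{\xi-u}{j}+\sum_rA_r^*(A_r\xi-y^r),\ \bigl(f_r(y^r)+y^r-A_r\xi\bigr)_{r=1}^m\Bigr).$$

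This operator is the sum of the gradient of a convex quadratic function and the operators $f_r$, so it is monotone. Write $Q_N=(I,Q_N^{T_1},\dots,Q_N^{T_m})$, acting componentwise. The first algorithm is a finite subroutine.

**Algorithm 3.1**

INITIALIZATION: Given integers $j,N\ge1$, put $z_0=Q_N(u,A_1u,\dots,A_mu)$.

ITERATIVE STEP: For $0\le i<N^2$ and $z_i=(\xi_i,y_i^1,\dots,y_i^m)$, compute

$$g_i=G_j(z_i),\qquad\omega_i=\frac1{1+\|g_i\|},\qquad z_{i+1}=Q_N\Bigl(z_i-\frac{\omega_i}Ng_i\Bigr).$$

LAST STEP: Put $W=\sum_{i<N^2}\omega_i$ and $\operatorname{Av}[a_i]=W^{-1}\sum_{i<N^2}\omega_ia_i$. Return the point $\bar x(j,N)=\operatorname{Av}[\xi_i]$ and the *score*

$$\mu(j,N)=\operatorname{Av}\Bigl[\|\xi_i-u\|^2+j\sum_r\bigl(\|A_r\xi_i-y_i^r\|^2+\|y_i^r-T_ry_i^r\|^2\bigr)\Bigr]+\frac{jN}W.$$

We do not know in advance how large $N$ must be for a given level. The second algorithm therefore keeps a record $\rho_j$ for each level and may return to earlier levels.

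**Algorithm 3.2**

INITIALIZATION: Choose $R\in(0,\infty]$. Put $\rho_j=R^2$ for all $j\ge1$, $(x_0,\mu_0,\ell_0)=(u,\infty,0)$ and $n=1$.

ITERATIVE STEP: Run Algorithm 3.1 with $N=2^n$ for $j=1,\dots,n$. If $\mu(j,2^n)<\rho_j-1/j$ for some $j\le n$, take the least such $j$ and put

$$x_n=\bar x(j,2^n),\qquad\mu_n=\mu(j,2^n),\qquad\ell_n=j,\qquad\rho_j:=\mu_n.$$

We then say that level $j$ is *revised* at step $n$. Otherwise put $(x_n,\mu_n,\ell_n)=(x_{n-1},\mu_{n-1},\ell_{n-1})$.

LAST STEP: Update $n:=n+1$.

We call the index $r$ *regular* if at least one of the following holds:

(R1) $C_r$ has nonempty interior;

(R2) for each bounded set there are $\kappa,a>0$ such that $\operatorname{dist}(y,C_r)\le\kappa\|y-T_ry\|^a$ on that set;

(R3) $f_r(A_rp)=0$.

The algorithms do not use any knowledge of these conditions.

**Theorem 3.1** *Let $A_r$ be bounded and linear, $f_r$ monotone, and $T_r$ quasi-nonexpansive and demiclosed, and let $\Theta\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 3.2 with $R>d$, where $R=\infty$ is allowed. Then the following assertions hold.*

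(a) *Each level $j$ is revised finitely often, and at most $jR^2$ times. Every sufficiently large level $j$ is revised at least once. If $n_j$ is the last step at which this happens, then*
$$x_{n_j}\to P_\Theta u\quad\text{strongly as }j\to\infty.$$
*Moreover, $\liminf_n\mu_n=d^2$, and $x_n\to P_\Theta u$ along every subsequence on which $\mu_n\to d^2$.*

(b) *If $R<\infty$, then $\{x_n\}$ is bounded and all its weak cluster points lie in $\Theta$. In this case $x_n\to P_\Theta u$ if and only if the real sequence $\{\|x_n-u\|\}$ converges.*

(c) *If every index $r$ is regular, then the whole sequence $\{x_n\}$ converges strongly to $P_\Theta u$.*

*Proof* Steps 1 and 2 show that a bounded score at a high level certifies an approximate solution. Steps 3 and 4 show that good scores are eventually attained.

*Step 1: an a posteriori estimate.* Consider a run of Algorithm 3.1 with output $(\bar x,\mu)$. By the definition of the score,

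$$\|\bar x-u\|^2\le\operatorname{Av}\|\xi_i-u\|^2\le\mu,\qquad\operatorname{Av}\|A_r\xi_i-y_i^r\|^2,\ \ \operatorname{Av}\|y_i^r-T_ry_i^r\|^2,\ \ \frac NW\ \le\ \frac\mu j.\tag{7}$$

Fix $r$ and $c\in C_r$, and write $g_i^r=f_r(y_i^r)+y_i^r-A_r\xi_i$. Since $\omega_i\|g_i^r\|\le1$, Lemma 2.1(a) gives

$$\|y_{i+1}^r-c\|^2\le\|y_i^r-c\|^2-\frac{2\omega_i}N\langle g_i^r,y_i^r-c\rangle+\frac2{N^2}.$$

Put $\Delta=\|A_ru-c\|$. Summing, and using $\|y_0^r-c\|^2\le\Delta^2+1$ and (7), we get

$$\operatorname{Av}\langle g_i^r,y_i^r-c\rangle\le\frac{\mu}{2j}(\Delta^2+3).$$

By monotonicity of $f_r$,

$$\langle f_r(c),y_i^r-c\rangle\le\langle g_i^r,y_i^r-c\rangle+\langle A_r\xi_i-y_i^r,A_r\xi_i-c\rangle.$$

Averaging and applying the Cauchy–Schwarz inequality with (7), we obtain

$$\langle f_r(c),A_r\bar x-c\rangle\le\sqrt{\frac\mu j}\,\bigl(\|f_r(c)\|+\|A_r\|\sqrt\mu+\Delta\bigr)+\frac\mu{2j}(\Delta^2+3).\tag{8}$$

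*Step 2: cluster points.* Consider any sequence of runs whose levels tend to infinity and whose scores are bounded. By (7), the outputs $\bar x$ are bounded. Suppose that $\bar x\rightharpoonup q$ along a subsequence. Then $\operatorname{Av}[y_i^r]\rightharpoonup A_rq$ by (7).

Put $q'=P_{C_r}(A_rq)$ and $v=A_rq-q'$. By (7), $\operatorname{Av}\|y_i^r-q'\|^2$ is bounded by a constant $M$. For $\theta>0$, averaging the inequality of Lemma 2.2 gives

$$\langle v,\operatorname{Av}[y_i^r]-q'\rangle\le\theta(1+M)+\lambda\mu/j.$$

Passing to the limit and then letting $\theta\to0$, we find $\|v\|^2\le0$. Thus $A_rq\in C_r$. Passing to the limit in (8) now shows that $q\in\Theta$.

It follows that $\liminf\mu\ge\liminf\|\bar x-u\|^2\ge d^2$. Suppose in addition that $\limsup\|\bar x-u\|\le d$. Then every weak cluster point equals $p$, and $\|\bar x-u\|\to\|p-u\|$. Hence $\bar x\to p$ strongly.

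*Step 3: the inner iterates.* Let $v_r$ be given by Lemma 2.3 for $f_r$, $C_r$ and $A_rp$, with $v_r=0$ in case (R3). Put $z^*=(p,A_1p,\dots,A_mp)$. For $z=(\xi,y^1,\dots,y^m)$,

$$\langle G_j(z),z-z^*\rangle=\frac1j\langle\xi-u,\xi-p\rangle+\sum_r\|A_r\xi-y^r\|^2+\sum_r\langle f_r(y^r),y^r-A_rp\rangle.$$

Consequently,

$$2j\langle G_j(z),z-z^*\rangle\ge\|\xi-u\|^2+\|\xi-p\|^2-d^2+2j\sum_r\|A_r\xi-y^r\|^2-2j\sum_r\langle v_r,A_rp-y^r\rangle.\tag{9}$$

With $\Lambda=2+2\sum_r\|A_r\|^2$, we also have

$$\|z-z^*\|^2\le\Lambda\Bigl(\|\xi-p\|^2+\sum_r\|A_r\xi-y^r\|^2\Bigr).\tag{10}$$

Define constants, independent of $j$ and $N$, by

$$b_1=\sqrt{\Lambda(d^2+1)},\qquad b=(b_1+1)^2+m,\qquad D=\sqrt{b+m+1},$$

and put

$$s_N=\sum_r\ \sup_{\|y-A_rp\|\le D+1}\max\{0,\langle v_r,A_rp-Q_N^{T_r}y\rangle\}.$$

By Lemma 2.1(a) and (b), the points $Q_N^{T_r}y$ in this formula stay in a fixed ball and have residuals at most $2(D+2)N^{-2}$. Lemma 2.2, applied with $v=-v_r$ and $q=A_rp$, therefore gives $s_N\to0$.

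Assume that $2js_N\le1$. We claim that

$$\|z_i-z^*\|^2\le b+\frac{i(m+1)}{N^2}\le D^2\qquad(0\le i\le N^2).\tag{11}$$

By Lemma 2.1(a), $\|z_0-z^*\|^2\le\Lambda d^2+m\le b$, and

$$\begin{aligned}\|z_{i+1}-z^*\|^2&\le\Bigl\|z_i-\frac{\omega_i}Ng_i-z^*\Bigr\|^2+\frac m{N^2}\\&\le\|z_i-z^*\|^2-\frac{2\omega_i}N\langle g_i,z_i-z^*\rangle+\frac{m+1}{N^2}.\end{aligned}\tag{12}$$

Suppose that (11) holds up to the index $i<N^2$. Each $y_i^r$ is the image under $Q_N^{T_r}$ of a point within distance $D+1$ of $A_rp$. Hence

$$\sum_r\langle v_r,A_rp-y_i^r\rangle\le s_N,\qquad\|y_i^r-T_ry_i^r\|\le2(D+2)N^{-2}.\tag{13}$$

If $\langle g_i,z_i-z^*\rangle\ge0$, then (12) gives (11) for $i+1$. Otherwise (9), (10) and (13) give $\|z_i-z^*\|<b_1$. The first line of (12) then gives $\|z_{i+1}-z^*\|^2\le b$. This proves (11), and (13) holds for all $i<N^2$. Summing (12), we get

$$\sum_i\omega_i\langle g_i,z_i-z^*\rangle\le\tfrac12ND^2.\tag{14}$$

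*Step 4: the score.* Continue to assume that $2js_N\le1$. By local boundedness of the $f_r$, there are $\delta\in(0,1]$ and $L>0$ such that $\|G_j\|\le L$ on $z^*+B_\delta$ for all $j$. For every unit vector $e$, monotonicity gives

$$\langle g_i-G_j(z^*+\delta e),\,z_i-z^*-\delta e\rangle\ge0.$$

Taking the supremum over $e$ and using (11), we obtain

$$\delta(1+\|g_i\|)\le\langle g_i,z_i-z^*\rangle+L',\qquad L'=L(D+1)+1.$$

Multiply by $\omega_i$ and sum. By (14), $\delta N^2\le\frac12ND^2+L'W$. Thus $N/W\le2L'/(\delta N)$ whenever $N\ge D^2/\delta$.

Averaging (9) and using (13) and (14) gives

$$\mu(j,N)\le d^2+2js_N+j(D^2+1)\frac NW+\frac{4jm(D+2)^2}{N^4}.$$

Hence there is a constant $L''\ge D^2/\delta$, independent of $j$ and $N$, such that $\epsilon_N=2s_N+L''/N$ satisfies

$$\epsilon_N\to0,\qquad\mu(j,N)\le d^2+j\epsilon_N\quad\text{whenever }j\epsilon_N\le1.\tag{15}$$

*Step 5: proof of (a) and (b).* After its first revision, $\rho_j$ is finite. Each revision of a finite record lowers it by more than $1/j$, and records are nonnegative. This proves the bounds on the number of revisions.

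Let $\rho_j^\infty$ be the final record of level $j$. For all large $n$, none of the levels $1,\dots,j$ is revised. Since the algorithm selects the least qualifying level, $\mu(j,2^n)\ge\rho_j^\infty-1/j$ for these $n$. By (15),

$$\rho_j^\infty\le d^2+1/j.$$

If $d^2+1/j<R^2$, then level $j$ has been revised, and $\mu_{n_j}=\rho_j^\infty\le d^2+1/j$.

So there are infinitely many revisions, but only finitely many at each level. Therefore $\ell_n\to\infty$. Step 2 applies to every subsequence on which $\mu_n$ is bounded, and (a) follows.

If $R<\infty$, then $\mu_n<R^2$ from the first revision on, so Step 2 applies to the whole sequence. If $\|x_n-u\|$ converges, its limit is $d$ by (a), and Step 2 gives $x_n\to p$. The converse is clear. This proves (b).

*Step 6: proof of (c).* Consider the $r$th term of $s_N$. Under (R1), it vanishes for large $N$, by Lemma 2.1(c). Under (R2), it is $O(N^{-2a})$, because $\langle v_r,A_rp-y\rangle\le\|v_r\|\operatorname{dist}(y,C_r)$ for all $y$. Under (R3), it is zero.

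Hence $n\epsilon_{2^n}\to0$, and (15) gives $\limsup_n\max_{j\le n}\mu(j,2^n)\le d^2$. The score $\mu_n$ was computed at a step $n'\ge\ell_n$, and $\ell_n\to\infty$. Thus $\limsup\mu_n\le d^2$, and (a) gives $x_n\to p$. □

In (6), the third index always satisfies (R3). We therefore obtain the following result for the problem of [5].

**Corollary 3.1** *Let $f,h$ be monotone, $A$ bounded and linear, and $T,S,K$ quasi-nonexpansive and demiclosed. Let $\Theta=\operatorname{Fix}(K)\cap\Gamma\ne\emptyset$, and apply Algorithm 3.2 to (6) with $R>d$. Then Theorem 3.1(a) and (b) hold. If each of $T$ and $S$ satisfies (R1) or (R2), then $x_n\to P_\Theta u$ strongly.*

**Remark 3.1** Without regularity, we do not assert convergence of the whole sequence, and the indices $n_j$ are known only in the limit. Part (b) does give weak convergence if $\Theta$ is a singleton, and $\operatorname{dist}(x_n,\Theta)\to0$ if $H$ is finite-dimensional. Step $n$ uses $O(mn2^{6n})$ evaluations. We make no claim of practical efficiency, and we do not improve the residual rates of [11] on the problems covered there.

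When $R<\infty$, (8) bounds the Minty gap in terms of the observed level $\ell_n$. However, Theorem 3.1 does not say how fast $\ell_n$ grows. We now ask whether any method can have a rate that is independent of the mappings.

Return to (1)–(2) with $H_1=H_2=H$ and $A=I$. For $0<R<\infty$, define the error of a point $x$ by

$$E(x)=\max\Bigl\{\|x-Tx\|,\ \|x-Sx\|,\ \|x-Kx\|,\ \sup_{c\in\operatorname{Fix}(T)\cap B_R}\langle f(c),x-c\rangle,\ \sup_{c\in\operatorname{Fix}(S)\cap B_R}\langle h(c),x-c\rangle\Bigr\}.$$

We consider two classes of problems, each required to have a solution in $B_R$:

- $\mathcal K(f,R)$, in which $h=0$, $S=I$, and $T,K$ are arbitrary nonexpansive mappings;
- $\mathcal S(f,h,R)$, in which $K=I$, and $T,S$ are arbitrary nonexpansive mappings.

An *$N$-method* is a deterministic rule that knows $f,h,R$, makes at most $N$ adaptive evaluations of the unknown mappings, and returns a point of $B_R$. A class has a *uniform rate* if there are $N$-methods whose worst-case errors on the class tend to zero as $N\to\infty$.

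**Theorem 3.2** *Let $H$ be infinite-dimensional, and let $f,h:H\to H$ be monotone, continuous and bounded on bounded sets.*

(a) *The class $\mathcal K(f-v,R)$ has a uniform rate for all $v\in H$ and $R>0$ if and only if $f$ is 3-cyclically monotone. In that case the error $O(N^{-1/3})$ is attainable.*

(b) *There are $v,w\in H$ such that $\mathcal S(f-v,h-w,2)$ has no uniform rate.*

*Both negative assertions remain true if the mappings are required to be firmly nonexpansive.*

*Proof* *Sufficiency in (a).* Suppose that $f$ is 3-cyclically monotone. Then so is $g=f-v$. Put $M=\sup_{B_R}\|g\|$, $U_1=I-T$, $U_2=I-K$ and $\tau=N^{-2/3}$. Starting from $z_0=0$, compute

$$z_{i+1}=P_{B_R}\Bigl(z_i-\tfrac18(U_1z_i+U_2z_i)-\tau g(z_i)\Bigr).$$

Let $\operatorname{Av}$ now denote the arithmetic mean over $0\le i<N$, and return $\bar x=\operatorname{Av}[z_i]$. This uses at most $2N$ evaluations. Put $\beta=\sum_{l=1}^2\operatorname{Av}\|U_lz_i\|^2$. We have

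$$\bigl\|\tfrac18(U_1z_i+U_2z_i)+\tau g(z_i)\bigr\|^2\le\tfrac1{16}\sum_l\|U_lz_i\|^2+2\tau^2M^2.$$

Expanding $\|z_{i+1}-z\|^2$ and summing therefore gives, for every $z\in B_R$,

$$\tfrac14\sum_l\operatorname{Av}\langle U_lz_i,z_i-z\rangle+2\tau\operatorname{Av}\langle g(z_i),z_i-z\rangle\le\frac{R^2}N+2\tau^2M^2+\frac\beta{16}.\tag{16}$$

Let $q\in B_R$ be a solution. Taking $z=q$ and using (4), we obtain

$$\frac\beta{16}+2\tau\operatorname{Av}\langle g(z_i),z_i-q\rangle\le\frac{R^2}N+2\tau^2M^2.\tag{17}$$

Since $|\langle g(z_i),z_i-q\rangle|\le2MR$, it follows that $\beta=O(N^{-2/3})$. Here and below, the constants depend only on $M$ and $R$.

Next take $z=\bar x$ in (16). Since $\operatorname{Av}\langle U_l\bar x,z_i-\bar x\rangle=0$, inequality (5) gives

$$\sum_l\operatorname{Av}\|U_lz_i-U_l\bar x\|^2=O(N^{-2/3}).$$

Together with the bound on $\beta$, this yields $\|U_l\bar x\|=O(N^{-1/3})$ for $l=1,2$.

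Finally, let $c\in\operatorname{Fix}(T)$. Applying the Minty inequality at $q+t(c-q)$ and letting $t\downarrow0$ gives $\langle g(q),c-q\rangle\ge0$. By 3-cyclic monotonicity on the triple $z_i,q,c$,

$$\langle g(c),z_i-c\rangle\le\langle g(z_i),z_i-q\rangle.$$

Averaging and using (17), we get $\langle g(c),\bar x-c\rangle\le R^2/(2N\tau)+\tau M^2=O(N^{-1/3})$.

*Necessity in (a).* Suppose that

$$\langle f(a),b-a\rangle+\langle f(b),c-b\rangle+\langle f(c),a-c\rangle=3\kappa>0$$

for some $a,b,c$. These points are not collinear. Indeed, on a line the tangential component of $f$ is nondecreasing, so it is the derivative of a convex function, and such sums are nonpositive. Hence $b-a$ and $c-b$ are linearly independent. We can thus choose $v$ so that $g=f-v$ satisfies

$$\langle g(a),b-a\rangle=\langle g(b),c-b\rangle=\langle g(c),a-c\rangle=\kappa.\tag{18}$$

The first two values determine the third, because a shift does not change the sum.

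Put $R=1+\max\{\|a\|,\|b\|,\|c\|\}$, and suppose that $\mathcal K(g,R)$ has a uniform rate. Let $\varepsilon\in(0,1)$ be so small that $\langle g(b+s),c-b\rangle>0$ for all $s\in B_\varepsilon$. Take an $N$-method with worst-case error at most $\varepsilon$. Let $K$ be the projection onto $[a,b]+B_\varepsilon$.

Apply Lemma 2.4 with this fixed $K$ and $V=\operatorname{span}\{a,b,c\}$. It gives $s\in B_\varepsilon$ and two firmly nonexpansive mappings, with fixed point sets

$$\{a+s\}\qquad\text{and}\qquad[b+s,c+s],$$

on which the method returns the same point $x$. Both problems belong to $\mathcal K(g,R)$. The first is solved by $a+s$. The second is solved by $b+s$, by monotonicity and the choice of $\varepsilon$. Hence

$$\|x-Kx\|\le\varepsilon,\qquad\langle g(a+s),x-a-s\rangle\le\varepsilon,\qquad\langle g(c+s),x-c-s\rangle\le\varepsilon.\tag{19}$$

The first inequality gives $\operatorname{dist}(x,[a,b])\le2\varepsilon$. Along a suitable sequence $\varepsilon\to0$, the points $x$ therefore converge strongly to $a+t(b-a)$ for some $t\in[0,1]$. By (18), the second inequality in (19) gives $t\kappa\le0$, so $t=0$. The third then gives $\kappa\le0$, a contradiction.

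*Proof of (b).* Fix a unit vector $e$. Put $v=f(0)-e$ and $w=h(e)+e$, and let $g=f-v$ and $k=h-w$. Then $g(0)=e$ and $k(e)=-e$. By continuity, there is $\varepsilon\in(0,1)$ such that

$$\langle g(s),x-s\rangle+\langle k(e+s),x-e-s\rangle\ge\tfrac12\qquad(s\in B_\varepsilon,\ x\in B_2),\tag{20}$$

because the left side equals $1$ when $s=0$.

Given any $N$-method, consider problems with $S=T$ and apply Lemma 2.4 with $V=\mathbb Re$. We obtain two problems, with fixed point sets $\{s\}$ and $\{e+s\}$, on which the method returns the same point $x$. Each problem is solved by its only fixed point. By (20), $E(x)\ge1/4$ for at least one of them. □

**Remark 3.2** If $K=I$, then (17) holds with $q$ replaced by any $c\in\operatorname{Fix}(T)\cap B_R$. Monotonicity alone then bounds the gap by $O(N^{-1/3})$. The obstruction in Theorem 3.2(a) is thus caused by the additional fixed point constraint introduced in [5].

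We close with three examples.

**Example 3.1** Let $H_1=H_2=\mathbb R^2$, $A=T=S=I$ and $h=0$. Let $f(a,b)=(-b,a)$ and $K(a,b)=(a,0)$. Then $\operatorname{Fix}(K)\cap\Gamma=\{0\}$. In (3), take

$$x_0=(1,0),\qquad\gamma=1,\qquad\lambda_n=\tfrac12,\qquad\alpha_n=(n+2)^{-3},\qquad\beta_n=(n+2)^{-1}.$$

Since $K(I-\alpha_nf)(1,0)=K(1,-\alpha_n)=(1,0)$, we have $x_n=z_n=(1,0)$ for all $n$. Every hypothesis of [5], Theorem 3.1, holds, but the limit is not in $\Gamma$. The proof in [5] verifies (1) only at test points of $\operatorname{Fix}(K)\cap\Gamma$. In this example all indices satisfy (R3), so Algorithm 3.2 converges to $0$.

**Example 3.2** Let $\varepsilon_k>0$ be any sequence with $\varepsilon_k\to0$ and $\sum\varepsilon_k=\infty$. Put $t_k=(\varepsilon_1+\dots+\varepsilon_k)^{-1}$, so that $t_k\to0$ and $\sum\varepsilon_kt_k=\infty$. The function

$$\psi(t)=\inf_k\bigl(\varepsilon_k/2+\max\{t-t_k,0\}\bigr)$$

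is nondecreasing and 1-Lipschitz, vanishes at $0$, and is positive for $t>0$. Define $Ty=y$ on $B_1$, and $Ty=y-\psi(\|y\|-1)\,y/\|y\|$ elsewhere. Then $T$ is nonexpansive and $\operatorname{Fix}(T)=B_1$.

Let $f\equiv-e$, where $\|e\|=1$. The solution of (1) is $e$. With regularization parameters $\varepsilon_k$ and inner operator $I-T$, the condition of [11] requires

$$\sum_k\sup_y\bigl(\varepsilon_k\langle e,y-e\rangle-\langle y-Ty,y-e\rangle\bigr)<\infty.$$

At $y=(1+t_k)e$, the $k$th expression is at least $\varepsilon_kt_k/2$, so the series diverges. Nevertheless (R1) holds, and Algorithm 3.2 converges strongly for every mapping $T$ constructed in this way.

**Example 3.3** Let $H=\ell^2(\mathbb C)$, regarded as a real Hilbert space, and let $f(z)=e^{i\theta}z$ with $0\le\theta\le\pi/2$. It is known that this rotation is 3-cyclically monotone exactly when $\theta\le\pi/3$; see [24]. To verify this, write a triple as $z_k=\alpha+\zeta^k\beta+\zeta^{-k}\gamma$, where $\zeta=e^{2\pi i/3}$ and $\alpha,\beta,\gamma\in H$. Then

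$$\sum_{k=0}^2\langle f(z_k),z_{k+1}-z_k\rangle=3\|\beta\|^2\bigl(\cos(\theta-\tfrac{2\pi}3)-\cos\theta\bigr)+3\|\gamma\|^2\bigl(\cos(\theta+\tfrac{2\pi}3)-\cos\theta\bigr).$$

By Theorem 3.2, all classes $\mathcal K(f-v,R)$ have a uniform rate if $\theta\le\pi/3$. If $\pi/3<\theta<\pi/2$, some such class has none, although $f$ is linear and strongly monotone. Theorem 3.1 applies to every solvable problem in both cases.
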